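# A short proof of Wilks' theorem for empirical likelihood on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood inference on the Fréchet mean of manifold-valued data rests on a Wilks theorem due to Kurisu and Otsu. This article gives a short, self-contained proof of that theorem for independent and identically distributed data whose score is square integrable, centered and nondegenerate. One orthogonal projection and the inequality $\log u\le u-1$ place the statistic between two explicit sums with the same Taylor expansion. The optimal Lagrange multiplier is never studied, and no convex hull argument, localization or duality theorem is needed. Centering and nondegeneracy are used in the original proof but not listed among its assumptions. We show that they are necessary for the conclusion, and determine the limit when either one fails.

Keywords: empirical likelihood; generalized Fréchet mean; orthogonal projection; Wilks' theorem

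## 1 Introduction

Directions, axes and shapes are naturally recorded as points on a Riemannian manifold, and their location is commonly summarized by the Fréchet mean. Wald inference on this mean relies on a central limit theorem for its sample version (Bhattacharya and Patrangenaru, 2005), whose rate and limit can change when the Hessian of the Fréchet function degenerates (Eltzner and Huckemann, 2019). Kurisu and Otsu (2026) avoid this problem by applying empirical likelihood to the score, that is, the gradient of the loss in the exponential chart. Their main result, Theorem 1, gives a $\chi^2_m$ limit on an $m$-dimensional manifold. Its substantial step is to approximate the statistic by a quadratic form, for which they refer to Owen (2001, Chapter 11).

In this article, we prove that step in a few lines. Let $t_1,\dots,t_n$ be the fitted values from regressing the constant one on the scores, without an intercept, and let $T=\sum_i t_i^2$. When $\max_i|t_i|\le 1/2$, the empirical likelihood statistic $\ell$ satisfies

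$$
2\sum_{i=1}^n\log(1+t_i)\;\le\;\ell\;\le\;-2T-2\sum_{i=1}^n\log(1-t_i). \tag{1}
$$

The left inequality evaluates the objective at one point, and the right one is $\log u\le u-1$. Both ends lie within $2T\max_i|t_i|$ of $T$, which is the required quadratic form. For independent and identically distributed centered scores with a finite nonsingular covariance, the central limit theorem and the law of large numbers finish the proof.

The conventional argument (Owen, 1990, 2001) has four steps before the logarithm is expanded. It shows that the convex hull of the scores contains the origin in its interior, obtains a Lagrange multiplier, bounds that multiplier, and linearizes the equation it solves. Peng and Schick (2013, Section 5) give a deterministic version of this analysis. Hjort, McKeague and Van Keilegom (2009) instead approximate the whole dual objective by a quadratic function, which requires a locally uniform error bound and control of the location of the maximizer. None of these steps occurs here.

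The closest arguments we know also bound the statistic from both sides, and that strategy is not ours. Ram and Ramdas (2026) treat a related scalar statistic using an affine reweighting of the centered data for one bound and the Donsker–Varadhan inequality for the other. Namkoong (2026, Lemma 1), in the line of Duchi, Glynn and Namkoong (2021), treats general divergences using an affine reweighting and an expansion of the convex conjugate. These works have aims beyond Wilks' theorem, and both start from a minimization over probability weights. Our simplification is to neither center the data nor normalize the weights. A single vector then supplies both bounds, and a single identity evaluates both. The constrained problem, its feasibility check and the variational formula all drop out, leaving an inequality that involves neither the dimension nor any eigenvalue.

The objects in the proof are classical as well. Regressing ones on scores is a familiar way to compute a score statistic (Davidson and MacKinnon, 1993). After normalization, the residuals $1-t_i$ are the Euclidean likelihood weights (Owen, 2001). The construction of a dual feasible point from a Newton step, which underlies (1), is standard for logarithmic barriers (Boyd and Vandenberghe, 2004, Chapter 11).

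The statement of the theorem needs one qualification. The proof by Kurisu and Otsu uses a zero mean for the score, which they assert just before the theorem, and an invertible second moment matrix. Neither property follows from their Assumption 1 alone. We work under that assumption and determine the limit in all cases. The $\chi^2_m$ limit holds exactly when both properties do, so our proof covers every case in which their conclusion is true.

Section 2 recalls the definitions, and Section 3 states the inequality and the theorem. Section 4 records two further consequences, and Section 5 concludes. The Appendix contains two examples and the proofs. The entire proof of Wilks' theorem is in Sections A.2 and A.3.

**Notation**

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\mathbb I\{\cdot\}$ is an indicator. Sums and maxima over $i$ run from $1$ to $n$, and limits are taken as $n\to\infty$. The law $\chi^2_0$ is the point mass at zero. Our references to Kurisu and Otsu (2026) concern the version dated June 3, 2025.

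## 2 Background

### 2.1 Generalized Fréchet mean

Take separable topological spaces $\mathcal P$ and $\mathcal Q$ and a continuous loss $\tilde\rho:\mathcal P\times\mathcal Q\to[0,\infty)$. For random elements $X,X_1,\dots,X_n$ of $\mathcal Q$, put

$$
\tilde F(p)=\mathbb E[\tilde\rho(p,X)],\qquad \tilde F_n(p)=\frac1n\sum_i\tilde\rho(p,X_i).
$$

Minimizers of $\tilde F$ and $\tilde F_n$ are called generalized population and sample Fréchet means. If $\mathcal P=\mathcal Q$ carries a distance $d$, the loss $d^q$ defines the Fréchet $q$-mean. The choices $q=2$ and $q=1$ give the Fréchet mean and median.

### 2.2 Empirical likelihood

For vectors $y_1,\dots,y_n\in\mathbb R^m$, the empirical likelihood statistic in dual form is

$$
L(y_1,\dots,y_n)=2\sup\Big\{\sum_i\log(1+\lambda'y_i):\ \lambda\in\mathbb R^m,\ 1+\lambda'y_i>0\text{ for all }i\Big\}\in[0,\infty].
$$

It is measurable, since the supremum can be restricted to rational $\lambda$. It depends on the data only through the linear subspace

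$$
\mathcal W=\{(\lambda'y_1,\dots,\lambda'y_n)':\lambda\in\mathbb R^m\}\subset\mathbb R^n.
$$

Call $w\in\mathcal W$ *admissible* if $w_i>-1$ for all $i$. Then $L$ is the supremum of $2\sum_i\log(1+w_i)$ over admissible $w$.

## 3 Benchmark results

We begin with a deterministic inequality, valid for all $n$ and $m$.

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^m$ and $\ell=L(y_1,\dots,y_n)$. Let $t$ be the orthogonal projection of $(1,\dots,1)'$ onto $\mathcal W$, and put $T=\sum_i t_i^2$ and $\delta=\max_i|t_i|$. If $\delta\le1/2$, then (1) holds and*

$$
|\ell-T|\le2\delta T.
$$

The statistical setting is that of Kurisu and Otsu (2026, Assumption 1).

**Assumption 1.**

(i) *$X_1,X_2,\dots$ are independent copies of $X$. The function $\tilde F$ has exactly one minimizer $\mu$, and any measurable choice $\mu_n$ of minimizers of $\tilde F_n$ converges to $\mu$ in probability.*

(ii) *Some neighborhood of $\mu$ is an $m$-dimensional Riemannian manifold. The exponential map $\exp_\mu$ is a $C^r$-diffeomorphism, $r\ge2$, from a neighborhood of $0\in\mathbb R^m$ onto it, with $\exp_\mu(0)=\mu$.*

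(iii) *With probability one, $x\mapsto\tilde\rho(\exp_\mu(x),X)$ has a derivative $g(X,\mu)\in\mathbb R^m$ at $x=0$. This score satisfies $\mathbb E[\|g(X,\mu)\|^2]<\infty$.*

Define

$$
\ell(\mu)=L\big(g(X_1,\mu),\dots,g(X_n,\mu)\big),\qquad b=\mathbb E[g(X,\mu)],\qquad V=\mathbb E[g(X,\mu)g(X,\mu)'].
$$

Thus $\ell(\mu)$ is the statistic in equation (5) of Kurisu and Otsu (2026).

**Theorem 1.** *Let Assumption 1 hold.*

(i) *If $b=0$ and $V$ is nonsingular, then $\ell(\mu)\xrightarrow{d}\chi^2_m$.*

(ii) *If $b=0$ and $V$ has rank $k<m$, then $\ell(\mu)\xrightarrow{d}\chi^2_k$.*

(iii) *If $b\ne0$, then $\ell(\mu)\xrightarrow{p}\infty$.*

Part (i) is the theorem of Kurisu and Otsu with its two implicit conditions written out. Parts (ii) and (iii) show that these conditions are necessary, and Section A.1 shows that each can fail under Assumption 1. For powers of the geodesic distance, a standard domination argument makes the first condition automatic.

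**Proposition 1.** *Let $\mathcal P=\mathcal Q$ be a complete connected Riemannian manifold without boundary, with dimension $m\ge1$ and geodesic distance $d$. If $\tilde\rho=d^q$ for some $q>0$, then Assumption 1 implies $b=0$.*

**Remark 1.** [What the proof uses] From Assumption 1, the proof of Theorem 1 uses only that the scores are independent, identically distributed and square integrable. No Hessian appears, so the result is unaffected by smeariness, that is, slow convergence of $\mu_n$.

**Remark 2.** [Primal form] Although the proof does not need the primal problem, it covers that form too. Let $\ell^P$ be the infimum of $-2\sum_i\log(np_i)$ over positive weights with $\sum_ip_i=1$ and $\sum_ip_iy_i=0$, where $\inf\emptyset=\infty$. For such weights and any admissible $w$, summing $\log u\le u-1$ at $u=np_i(1+w_i)$ gives $\ell\le\ell^P$. If $\delta\le1/2$, the weights $p_i=(1-t_i)/(n-T)$ are feasible by (2) below. Hence

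$$
\ell^P\le2n\log(1-T/n)-2\sum_i\log(1-t_i)\le-2T-2\sum_i\log(1-t_i).
$$

So $\ell^P$ also obeys (1), and Lemma 1 and Theorem 1 hold for it. In view of Remark 1, this reproves the theorem of Owen (1990) for a vector mean, with the convex hull property as a by-product.

## 4 Generalizations

Because (1) is deterministic, it applies to estimated or weighted scores (Section 4.1). It also identifies the next term of the expansion (Section 4.2).

### 4.1 Plug-in and local empirical likelihood

**Theorem 2.** *Fix $m$, and let $Y_{n1},\dots,Y_{nn}$ be random vectors in $\mathbb R^m$, with arbitrary dependence. Suppose that*

$$
S_n=\sum_iY_{ni}=O_p(1),\qquad V_n=\sum_iY_{ni}Y_{ni}'\xrightarrow{p}V_0,\qquad\max_i\|Y_{ni}\|\xrightarrow{p}0,
$$

*where $V_0$ is a fixed positive definite matrix. Then $L(Y_{n1},\dots,Y_{nn})=S_n'V_0^{-1}S_n+o_p(1)$.*

This is essentially the expansion of Hjort, McKeague and Van Keilegom (2009, Theorem 2.1 and Remark 2.7, with $a_n=1$), without their convex hull condition (A0). Once its three conditions are checked for the relevant scores, it supplies the quadratic expansions that Kurisu and Otsu use for their plug-in, two-sample and local statistics.

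### 4.2 Cubic term

The two ends of (1) agree to one more order than Wilks' theorem requires.

**Theorem 3.** *In the setting of Lemma 1, if $\delta\le1/2$, then*

$$
\Big|\ell-T-\frac23\sum_it_i^3\Big|\le\sum_it_i^4\le\delta^2T.
$$

The cubic term itself is known. For example, Shen and Xu (2026, Theorem 1) obtain it for sub-Gaussian scores of growing dimension by estimating the Lagrange multiplier. The bound above holds for every data set with $\delta\le1/2$.

## 5 Conclusion

When the fitted values from regressing one on the scores are uniformly small, they determine the empirical likelihood statistic up to a small relative error. For independent and identically distributed scores with mean zero and finite nonsingular covariance, this reduces Wilks' theorem to the central limit theorem and the law of large numbers, on a manifold just as in Euclidean space.

## A Appendix

### A.1 Examples

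**Example 1.** [Singular $V$] Let $\mathcal P=\mathcal Q=\mathbb R^2$ and $\tilde\rho(p,z)=\|p-z\|^2$, and let $X=(\pm1,0)'$ with equal probabilities. Then $\mu=0$, $\mu_n$ is the sample average, and $g(X,\mu)=-2X$. Assumption 1 holds with $m=2$. Here $b=0$ and $V$ has rank one, so the limit is $\chi^2_1$.

**Example 2.** [Nonzero $b$] Let $\mathcal P=[-1,1]$, let $X$ be uniform on $\mathcal Q=(0,1)$, and set

$$
\tilde\rho(p,z)=1+p+4\,\frac{\max\{|p|-z,0\}}{\max\{|p|,z\}}=1+p+4\int_0^1\mathbb I\{z\le u|p|\}\,du.
$$

This loss is continuous and nonnegative. We have $\tilde F(p)=1+p+2|p|\ge\tilde F(0)+|p|$, so $\mu=0$ is the only minimizer.

Let $\Delta_n$ be the supremum distance between the empirical and true distribution functions of $X$. The integral form gives $\sup_p|\tilde F_n(p)-\tilde F(p)|\le4\Delta_n$. Hence $|\mu_n|\le8\Delta_n\to0$ almost surely, by the Glivenko–Cantelli theorem.

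Finally, $\tilde\rho(p,X)=1+p$ for $|p|<X$, so $g(X,\mu)=1$. Thus Assumption 1 holds with $m=1$ and $V=1$, yet $\ell(\mu)=\infty$ for every $n$.

### A.2 Proof of Lemma 1

The residual vector $(1-t_1,\dots,1-t_n)'$ is orthogonal to $\mathcal W$, and $t\in\mathcal W$. Therefore

$$
\sum_i(1-t_i)w_i=0\quad\text{for all }w\in\mathcal W,\qquad\text{and in particular}\quad\sum_it_i=T. \tag{2}
$$

For admissible $w$, apply $\log u\le u-1$ at $u=(1+w_i)(1-t_i)>0$ and sum:

$$
\sum_i\log(1+w_i)+\sum_i\log(1-t_i)\le\sum_i\{(1-t_i)w_i-t_i\}=-T.
$$

This gives the right inequality in (1). The left one holds because $t$ is admissible.

The power series of the logarithm gives

$$
|\log(1+x)-x+x^2/2|\le|x|^3\qquad\text{for }|x|\le1/2. \tag{3}
$$

By (2) and (3), the sum $2\sum_i\log(1\pm t_i)$ differs from $\pm2T-T$ by at most $2\sum_i|t_i|^3\le2\delta T$. So both ends of (1) lie within $2\delta T$ of $T$. ∎

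### A.3 Proof of Theorem 1

Write $Y_i=g(X_i,\mu)$ and

$$
S_n=\frac1{\sqrt n}\sum_iY_i,\qquad V_n=\frac1n\sum_iY_iY_i',\qquad M_n=\frac1{\sqrt n}\max_i\|Y_i\|.
$$

The law of large numbers gives $V_n\xrightarrow{p}V$. Also $M_n\xrightarrow{p}0$, since for each $\epsilon>0$,

$$
\mathbb P\{M_n>\epsilon\}\le n\,\mathbb P\{\|Y_1\|>\epsilon\sqrt n\}\le\epsilon^{-2}\,\mathbb E\big[\|Y_1\|^2\,\mathbb I\{\|Y_1\|>\epsilon\sqrt n\}\big]\to0.
$$

**Proof of (i)**

The central limit theorem gives $S_n\xrightarrow{d}N(0,V)$. With probability tending to one, $V_n$ is invertible, and the least squares formula for the projection gives $t_i=n^{-1/2}Y_i'V_n^{-1}S_n$. Hence

$$
T=S_n'V_n^{-1}S_n\xrightarrow{d}\chi^2_m,\qquad\delta\le M_n\|V_n^{-1}S_n\|\xrightarrow{p}0.
$$

By Lemma 1, $\ell(\mu)=T+o_p(1)\xrightarrow{d}\chi^2_m$. ∎

**Proof of (ii)**

If $Vu=0$, then $\mathbb E[(u'Y_i)^2]=0$. So $Y_i$ lies in the range of $V$ almost surely. If $k=0$, then $\ell(\mu)=0$ almost surely. Otherwise, replace each $Y_i$ by its coordinates in an orthonormal basis of that range. This leaves $\mathcal W$, and hence $\ell(\mu)$, unchanged. The new vectors are centered and have a nonsingular $k\times k$ covariance, so the proof of (i) applies with $k$ in place of $m$. ∎

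**Proof of (iii)**

Take $\lambda=b/\sqrt n$. With probability tending to one, $\max_i|\lambda'Y_i|\le\|b\|M_n\le1/2$. By (3), $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so on this event

$$
\ell(\mu)\ge2b'S_n-2b'V_nb.
$$

The right side tends to infinity in probability, because $b'S_n/\sqrt n\xrightarrow{p}\|b\|^2>0$ and $V_n\xrightarrow{p}V$. ∎

### A.4 Proof of Proposition 1

Use orthonormal coordinates on the tangent space at $\mu$. Put $D_x=d(\exp_\mu(x),X)$ and $D=D_0$, so that $|D_x-D|\le\|x\|$. We have $\mathbb E[D^q]=\tilde F(\mu)<\infty$, since otherwise every point would minimize $\tilde F$.

It suffices to find an integrable $B$ with $|D_x^q-D^q|\le B\|x\|$ for $\|x\|\le1$. Dominated convergence then shows that $b$ is the gradient of $x\mapsto\tilde F(\exp_\mu(x))$ at its minimizer $x=0$, so $b=0$.

For $q\ge1$, the mean value theorem allows $B=q(D+1)^{q-1}$, which is integrable.

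For $q<1$, Assumption 1 (iii) forces $D>0$ almost surely, because $\|x\|^q$ has no derivative at zero. The inequality $|s^q-1|\le|s-1|$ at $s=D_x/D$ then allows $B=D^{q-1}$. To check integrability, let $v$ be the initial velocity of a unit speed minimizing geodesic from $\mu$ to $X$. Then $D_{hv}=D-h$ for $0\le h\le D$, so $v'g(X,\mu)=-qD^{q-1}$. Thus $B\le\|g(X,\mu)\|/q$, which is integrable. ∎

### A.5 Proof of Theorem 2

With probability tending to one, $V_n$ is invertible and $t_i=Y_{ni}'V_n^{-1}S_n$. Therefore

$$
T=S_n'V_n^{-1}S_n=S_n'V_0^{-1}S_n+o_p(1)=O_p(1),\qquad\delta\le\|V_n^{-1}S_n\|\max_i\|Y_{ni}\|=o_p(1).
$$

Lemma 1 gives the result. ∎

### A.6 Proof of Theorem 3

For $|x|\le1/2$, the power series gives $|\log(1+x)-x+x^2/2-x^3/3|\le x^4/2$. By (2), the sum $2\sum_i\log(1\pm t_i)$ therefore differs from $\pm2T-T\pm\frac23\sum_it_i^3$ by at most $\sum_it_i^4$. So both ends of (1) lie within $\sum_it_i^4\le\delta^2T$ of $T+\frac23\sum_it_i^3$. ∎
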